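\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Moving Gauges and Optimal Complexity over Smooth Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gauge methods optimize over convex sets using only linesearches and normal vectors. Liu and Grimmer showed that they accelerate over smooth sets, with constants that grow polynomially in the eccentricity of each set about a fixed center. We ask what is possible when the centers may move. We give an accelerated method that uses two linesearches per set in each iteration and has no eccentricity factor. It comes within distance $\epsilon\le 1/\beta$ of each of any number of intersecting $\beta$-smooth sets in $O(\sqrt{\beta D^2/\epsilon})$ iterations, where $D$ bounds the initial distances. This order cannot be improved even with exact projections. For linear optimization over a smooth set, we determine the dimension-free deterministic complexity up to absolute constants, jointly in the smoothness, inner radius, outer radius, and accuracy. It contains a term of order $(\beta D)^{2/3}$ that has no counterpart for smooth functions. If the set is also $\alpha$-strongly convex, $O(\sqrt{\beta/\alpha}\log(1/\epsilon))$ linesearches suffice, although the gauge squared can have condition number of order $(\beta/\alpha)^{5/2}$ about every fixed center.
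\end{abstract}

\noindent{\bf Keywords:} Minkowski Gauges, Smooth Sets, Projection-Free Methods, Acceleration, Oracle Complexity

\section{Introduction}

Let $S_1,\dots,S_m$ be closed convex proper subsets of a Euclidean space $\E$, and let $f$ be convex with $L$-Lipschitz gradient. We study the feasibility problem
\begin{equation}\label{eq:feas}
\text{Find } x\in\cap_{i=1}^m S_i
\end{equation}
and the optimization problem
\begin{equation}\label{eq:opt}
\min\{f(x)\mid x\in\cap_{i=1}^m S_i\}\ .
\end{equation}
The sets are smooth, meaning that a ball of radius $1/\beta$ rolls freely inside each of them. We can find where a ray leaves a set and compute the normal vector there. Equivalently, we have first-order access to the gauge centered at $e\in\intr S$,
\[
\gamma_{S,e}(y):=\inf\{\lambda>0\mid y-e\in\lambda(S-e)\}\ .
\]

Liu and Grimmer~\cite{LG} introduced this setting. They proved that if $S$ is $\beta$-smooth and $\alpha$-strongly convex with $B(e,R)\subseteq S\subseteq B(e,D)$, then $\frac12\gamma_{S,e}^2$ is
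\begin{equation}\label{eq:LG}
\frac{R+\beta D^2}{R^3}\text{-smooth}\qquad\text{and}\qquad\frac{\alpha}{D+\alpha D^2}\text{-strongly convex.}
\end{equation}
Accelerated methods therefore apply to the gauges squared. A gauge error of $\epsilon/D$ ensures distance $\epsilon$ from the set, so their guarantee for~\eqref{eq:feas} has order $(D/R)^{3/2}\sqrt{\beta D^2/\epsilon}$. The first factor can be of order $(\beta D)^{3/2}$ even for the best center. They also showed that their pointwise curvature bounds for the gauge squared are attained.

A linesearch, however, can start from any interior point. This suggests a question: \emph{if the center of the gauge may move, how much of the dependence on $D/R$ remains, and what is the true complexity?}

\medskip
\noindent{\bf Our Contributions.}
Each linesearch on a smooth set reveals an inscribed ball as well as a supporting halfspace. We use these balls to carry the centers along with the iterates. All $O$, $\Omega$, and $\Theta$ in our theorems hide only absolute constants.
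\begin{enumerate}
\item {\bf Structure of Fixed and Moving Gauges.} Theorem~\ref{thm:fixed} shows that the best fixed center gives a condition number of order exactly $(\beta/\alpha)^{5/2}$ in the worst case. Theorem~\ref{thm:moving} shows that two linesearches from a moving center give a descent inequality whose only constant is $2\beta$.
\item {\bf Accelerated Methods for~\eqref{eq:feas} and~\eqref{eq:opt}.} Theorem~\ref{thm:feas} removes the factor $(D/R)^{3/2}$ for feasibility. Theorem~\ref{thm:opt} solves~\eqref{eq:opt} with leading term $\sqrt{(L+\sum_i\lambda_i\beta_i)D^2/\epsilon}$, where the $\lambda_i$ are Lagrange multipliers. The sets may be unbounded. Theorem~\ref{thm:sc} gives the rate $\sqrt{\beta/\alpha}\log(2/(\alpha\epsilon))$ for linear optimization over a smooth, strongly convex set, from any interior point.
\item {\bf Matching Lower Bounds.} Theorem~\ref{thm:complexity} determines the complexity of linear optimization in all of $\beta,R,D,\epsilon$. When $R\le D/(\beta D)^{1/3}$, it does not depend on $R$ and equals
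\[
\Theta\left(\sqrt{\frac{\beta D^2}{\epsilon}}+\Big(\beta D\log\frac D\epsilon\Big)^{2/3}\right).
\]
Theorem~\ref{thm:proj} shows that our feasibility rate remains optimal among methods that can also project onto each set.
\end{enumerate}

\noindent{\bf Outline.} Section~\ref{sec:prelim} sets up the oracle and its basic properties. Section~\ref{sec:structure} compares fixed and moving centers. Sections~\ref{sec:algs} and~\ref{sec:lower} give the methods and the lower bounds. Two convergence proofs are deferred to the appendix.

\subsection{Related Works}

\noindent{\bf Radial and Gauge Methods.}
Radial methods originate with Renegar~\cite{Ren} and were developed through a duality theory by Grimmer~\cite{Gri}. Samakhoana and Grimmer~\cite{SG} allow each constraint its own center. The centers stay fixed in these works, and the smooth rates of~\cite{SG} rely on~\eqref{eq:LG}. They report that numerical performance is largely insensitive to the choice of centers. Luner and Grimmer~\cite{LuG} give interpolation conditions for smooth sets and an optimal method for finding a point of one set by separation.

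\smallskip
\noindent{\bf Functionally Constrained Optimization.}
The outer loop of our method follows the accelerated constrained gradient descent of Zhang and Lan~\cite{ZL}. They impose linearized constraints in the proximal step and obtain rates governed by the smoothness of the Lagrangian. Inscribed balls drive the moving balls method of Auslender, Shefi, and Teboulle~\cite{AST}. Both methods need smooth functions describing the sets, and their constants depend on that description. The squared distance to the core defined in Section~\ref{sec:prelim} would be a good description, but evaluating it requires a projection. Theorem~\ref{thm:moving} replaces that projection by two linesearches. Without smoothness, linear optimization takes $O(D^4/(R\epsilon)^2)$ separation calls, by Polyak's switching method~\cite{Pol} or by~\cite{DHHW}. We use this known bound for warm starts.

\smallskip
\noindent{\bf Conditional Gradient-Type Methods.}
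Smoothness of a set does not accelerate methods based on a linear minimization oracle. Grimmer and Liu~\cite{GL} proved this for span methods on modestly smooth sets, and Pokutta~\cite{Pok} proved it in general. Pokutta's matching upper bound also works with the core of the set.

\smallskip
\noindent{\bf The Exponent $2/3$ and Lower Bound Techniques.}
This exponent is known for minimizing functions with a ball optimization oracle~\cite{Car} and in upper bounds for $(L_0,L_1)$-smooth functions~\cite{Van}. Our count of short steps by H\"older's inequality is of the kind used in~\cite{MS,Car}. Our lower bounds use resisting oracles~\cite{NY}. One hard instance adapts to sets the smoothed maximum of shifted coordinates from~\cite{GN}. The other splits a chain of equations in two, as in~\cite{WS}.

\section{Preliminaries on Smooth Sets and Their Cores}\label{sec:prelim}

All norms are Euclidean and $B(x,r)$ is a closed ball. Following~\cite{LG}, a closed convex set $S$ is \emph{$\beta$-smooth}, respectively \emph{$\alpha$-strongly convex}, if every boundary point $\bar y$ and unit normal $\zeta\in N_S(\bar y)$ satisfy
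\[
B(\bar y-\zeta/\beta,1/\beta)\subseteq S,\qquad\text{respectively}\qquad S\subseteq B(\bar y-\zeta/\alpha,1/\alpha)\ .
\]
By~\cite[Propositions 3 and 4]{LG}, these hold exactly when $S=S_0+B(0,1/\beta)$, respectively $S+S_0=B(0,1/\alpha)$, for some closed convex $S_0$. An $\alpha$-strongly convex set has the standard midpoint property
\begin{equation}\label{eq:mid}
B\big(\tfrac{x+z}2,\tfrac\alpha8\|x-z\|^2\big)\subseteq S\qquad\forall x,z\in S\ .
\end{equation}
Indeed, $S$ is the intersection of its outer balls, and each of them satisfies~\eqref{eq:mid} by the parallelogram law.

\smallskip
\noindent{\bf Cores and Residuals.}
Let $S$ be $\beta$-smooth and write $r=1/\beta$. For $\delta\ge0$, the set $S^\delta:=\{x\mid B(x,\delta)\subseteq S\}$ is closed and convex. We call $C:=S^r$ the \emph{core} of $S$. Fix a margin $\delta\in[0,r/8]$. It is zero everywhere except when we seek an exactly feasible point for~\eqref{eq:feas}. For $c\in C$, define the \emph{residual}
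\[
\rho(x,c):=\max\{0,\ \|x-c\|-r+\delta\}\ .
\]
Since $B(c,r-\delta)\subseteq S^\delta$, we have $\dist(x,S^\delta)\le\rho(x,c)$.

\smallskip
\noindent{\bf Gauge Calls.}
A \emph{gauge call} at $(e,y)$, with $e\in\intr S$, returns $\gamma=\gamma_{S,e}(y)$ and the unit normal $\zeta$ at $\bar y=e+(y-e)/\gamma$. It yields a core point and a halfspace:
\[
\bar y-r\zeta\in C,\qquad H(e,y):=\{z\mid\zeta^T(z-\bar y)\le-\delta\}\supseteq S^\delta\ .
\]
If $\gamma=0$, we set $\zeta=0$ and $H(e,y)=\E$.

\begin{lemma}\label{lem:basic}
Let $c\in C$ and suppose a gauge call at $(e,y)$ returns $(\gamma,\zeta)$.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma\le1$, then $y-(1-\gamma)(e-c)-\gamma r\zeta\in C$.
\item If $\gamma\ge1$ and $e=c$, then $\dist(y,H(e,y))\ge(\gamma-1)r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\gamma>0$, the point in (a) equals $(1-\gamma)c+\gamma(\bar y-r\zeta)$. For $\gamma=0$, it equals $c+(y-e)$, and $y-e$ is a recession direction of $S$ and hence of $C$. For (b), $c+r\zeta\in S$ gives $\zeta^T(y-\bar y)=(\gamma-1)\zeta^T(\bar y-c)\ge(\gamma-1)r$.
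\end{proof}

For bounded $S$, one call from any interior point produces a core point. Given a core point $c$ and any $x\in S$, a call at $(c,x)$ produces a core point within distance $r$ of $x$, by part (a).

\section{The Structure of Fixed and Moving Gauges}\label{sec:structure}

We first determine how well a single center can do. Let $\cond(S,e)$ be the ratio of the best smoothness and strong convexity constants of $\frac12\gamma_{S,e}^2$. The following theorem is proved in Section~\ref{pf:fixed}.

\begin{theorem}\label{thm:fixed}
Let $0<\alpha\le\beta$ and $\kappa=\beta/\alpha$. Every $\beta$-smooth, $\alpha$-strongly convex set $S$ has a center $e$ with $\cond(S,e)\le136\,\kappa^{5/2}$. Some such set in $\mathbb R^2$ has $\cond(S,e)\ge\kappa^{5/2}/2000$ for every $e\in\intr S$.
\end{theorem}

On that set, the usual accelerated guarantee for a fixed gauge squared is at best of order $\kappa^{5/4}\log(1/\epsilon)$. This is a statement about the reformulation, not an oracle lower bound.

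Now let the center move. An accelerated method holds two points $x$ and $v$ and takes its gradient at $y=(1-\tau)x+\tau v$. We also hold a core point $c$ and move it toward $v$ by the same fraction. Suppose a call at $(c,v)$ returns $(\gamma,\zeta)$, and choose $\tau\in(0,1)$ with $\tau\gamma\le1/4$. Set
\[
y=(1-\tau)x+\tau v,\qquad e=(1-\tau)c+\tau v\ .
\]
Then $e\in\intr S$, since $\gamma_{S,c}(e)=\tau\gamma$. Let a second call at $(e,y)$ return $(\gamma',\zeta')$, with boundary point $\bar y$ if $\gamma'>0$. Define
\begin{equation}\label{eq:cplus}
c^+:=\begin{cases}
\bar y-r\zeta' & \text{if }\gamma'\ge2/3\\
y-r\big((1-\gamma')\tau\gamma\zeta+\gamma'\zeta'\big) & \text{otherwise.}
\end{cases}
\end{equation}
The next theorem, proved in Section~\ref{pf:moving}, underlies all of our accelerated rates.

\begin{theorem}\label{thm:moving}
For any $\beta$-smooth $S$, $c\in C$, and $x,v\in\E$, the point $c^+$ lies in $C$. For every $v^+\in H(e,y)$, the point $x^+=(1-\tau)x+\tau v^+$ satisfies
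\begin{equation}\label{eq:descent}
\rho(x^+,c^+)\le(1-\tau)\rho(x,c)+2\beta\tau^2\|v^+-v\|^2\ .
\end{equation}
\end{theorem}

Linearizing a $4\beta$-smooth constraint function at $y$ would give the same inequality. The only new restriction is $\tau\gamma\le1/4$, and it is the source of the term $(\beta D)^{2/3}$.

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{pf:fixed}

Let $B(e,R)$ be a largest ball in $S$ and let $D=\max_{x\in S}\|x-e\|\le2/\alpha$. Smoothness gives $R\ge1/\beta$, and~\eqref{eq:mid} gives $R\ge\alpha D^2/8$. Hence $R\le\beta D^2$ and $(D/R)^2\le8\kappa$. By~\eqref{eq:LG},
\[
\cond(S,e)\le\frac{2\beta D^2}{R^3}\cdot\frac{3D}{\alpha}\le6\kappa(8\kappa)^{3/2}\le136\,\kappa^{5/2}\ .
\]

For the lower bound, rescale so that $\beta=1$. If $\kappa<4$, the unit disc suffices. Otherwise put $\phi=\kappa^{-1/2}$. Let $\varrho$ be the even, $\pi$-periodic function equal to $\kappa$ on $[0,1/\kappa]\cup[\pi/2-\phi,\pi/2]$ and to $1$ on the rest of $[0,\pi/2]$. Let $S$ be the origin-symmetric convex body with radius of curvature $\varrho(t)$ at normal angle $t$. Radii of curvature add under Minkowski sums, and $\varrho-1$ and $\kappa-\varrho$ are nonnegative and $\pi$-periodic. So $S$ is $1$-smooth and $1/\kappa$-strongly convex.

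The boundary point at angle $t\in[0,\pi/2]$ is
\[
p(t)=\Big(\int_t^{\pi/2}\varrho(s)\sin s\,ds,\ \int_0^t\varrho(s)\cos s\,ds\Big)\ .
\]
Its coordinates are at most $1+\frac1{2\kappa}+\sqrt\kappa\le2\sqrt\kappa$ and $1+1+\frac12$, so $S\subseteq[-2\sqrt\kappa,2\sqrt\kappa]\times[-\frac52,\frac52]$. For $t\le\pi/2-\phi$, its first coordinate is at least $\kappa\sin\phi\ge0.9\sqrt\kappa$.

Take any $e\in\intr S$. By symmetry, assume its first coordinate is nonpositive. Suppose the boundary near $\bar y$ is a circular arc of curvature $k$, and let $h=\zeta^T(\bar y-e)$. By the formula for gauges of balls in~\cite[Section 3.3]{LG}, the Hessian of $\frac12\gamma_{S,e}^2$ at $\bar y$ takes the value $k/h$ on the unit tangent and has trace $(h+k\|\bar y-e\|^2)/h^3$.

At $p(0)$ we have $k=1/\kappa$ and $h\ge0.9\sqrt\kappa$. So the strong convexity constant is at most $1/(0.9\kappa^{3/2})$. As $t$ increases to $\pi/2-\phi$, we have $k=1$ and $\|p(t)-e\|\ge0.9\sqrt\kappa$, and the limit of $h$ is at most $4\sqrt\kappa\sin\phi+5\le9$. The smoothness constant is at least half the trace, hence at least $0.81\kappa/(2\cdot9^3)=\kappa/1800$. The ratio is at least $\kappa^{5/2}/2000$.\qed

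\subsection{Proof of Theorem~\ref{thm:moving}}\label{pf:moving}

Rescale so that $r=1$. Put $\sigma=1-\delta\ge7/8$ and $\xi=x^+-y=\tau(v^+-v)$. A call at $(c,e)$ would return $(\tau\gamma,\zeta)$, so Lemma~\ref{lem:basic}(a) gives $\tilde c:=e-\tau\gamma\zeta\in C$. In particular, $B(e,3/4)\subseteq S$.

\smallskip
\noindent{\bf Case 1: $\gamma'<2/3$.}
Lemma~\ref{lem:basic}(a), applied with the core point $\tilde c$, gives $c^+\in C$. Also $\|y-c^+\|\le(1-\gamma')/4+\gamma'\le3/4$. Therefore
\[
\|x^+-c^+\|\le\tfrac34+\|\xi\|\le\tfrac78+2\|\xi\|^2\le\sigma+2\|\xi\|^2\ ,
\]
which implies~\eqref{eq:descent}.

\smallskip
\noindent{\bf Case 2: $\gamma'\ge2/3$.}
Here $c^+\in C$ by smoothness. Put $w=y-e=(1-\tau)(x-c)$ and $z=x^+-c^+$. It suffices to prove
\begin{equation}\label{eq:goal}
\|z\|\le\|w\|+\tau\sigma+2\|\xi\|^2\ ,
\end{equation}
since subtracting $\sigma$ and taking positive parts gives~\eqref{eq:descent}. Let $\theta=1-1/\gamma'\in[-1/2,1)$, so that $y-\bar y=\theta w$. We use two expressions for $z$:
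\[
z=\zeta'+\theta w+\xi=w+(1-\tau)(c-c^+)+\tau(v^+-c^+)\ .
\]
If $\|\xi\|\ge1$, the first gives $\|z\|\le\|w\|+1+\|\xi\|$, and~\eqref{eq:goal} follows. Assume $\|\xi\|<1$.

Consider the component of $z$ along $\zeta'$. From $c+\zeta'\in S$ we get $\zeta'^T(c-c^+)\le0$. From $v^+\in H(e,y)$ we get $\zeta'^T(v^+-c^+)\le\sigma$. So the second expression gives $\zeta'^Tz\le\zeta'^Tw+\tau\sigma$. Since $\zeta'^Tw=\gamma'\zeta'^T(\bar y-e)\ge0$, the first gives $\zeta'^Tz\ge-\zeta'^Tw$. Thus
\[
(\zeta'^Tz)^2\le(\zeta'^Tw+\tau\sigma)^2\ .
\]

Now let $P=I-\zeta'\zeta'^T$. The first expression and Cauchy--Schwarz give
\[
\|Pz\|^2\le\big(|\theta|\|Pw\|+\|\xi\|\big)^2\le\|Pw\|^2+\frac{\|\xi\|^2}{1-\theta^2}\ .
\]
We have $(1-\theta)\|w\|=\|\bar y-e\|\ge3/4$ and $1+\theta\ge1/2$, so $1/(1-\theta^2)\le\frac83\|w\|$. Adding the two components yields
\[
\|z\|^2\le\|w+\tau\sigma\zeta'\|^2+\tfrac83\|w\|\|\xi\|^2\le\big(\|w\|+\tau\sigma+\tfrac43\|\xi\|^2\big)^2\ ,
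\]
which proves~\eqref{eq:goal}.\qed

\section{Accelerated Methods with Moving Centers}\label{sec:algs}

Let $S_i$ be $\beta_i$-smooth, with halfspaces $H_i$ and residuals $\rho_i$ as in Section~\ref{sec:prelim}. Put $\beta=\max_i\beta_i$ and fix $\delta\in[0,1/(8\beta)]$. Given $M,A_0>0$, a point $x_0=v_0$, and core points $c_{i,0}$, the \emph{moving gauge method} iterates
\begin{equation}\label{eq:method}
\begin{cases}
\tau_k=\min\Big\{\dfrac18,\ \dfrac1{2\sqrt{MA_k}},\ \dfrac1{4\max_i\gamma_{S_i,c_{i,k}}(v_k)}\Big\},\qquad A_{k+1}=\dfrac{A_k}{1-\tau_k}\\[3mm]
y_k=(1-\tau_k)x_k+\tau_kv_k,\qquad e_{i,k}=(1-\tau_k)c_{i,k}+\tau_kv_k\\[1mm]
X_k=\bigcap_i\big(H_i(c_{i,k},v_k)\cap H_i(e_{i,k},y_k)\big)\\[1mm]
v_{k+1}=\argmin_{z\in X_k}\big\{\tau_kA_{k+1}\nabla f(y_k)^Tz+\frac12\|z-v_k\|^2\big\}\\[1mm]
x_{k+1}=(1-\tau_k)x_k+\tau_kv_{k+1}\ ,
\end{cases}
\end{equation}
where $1/0=\infty$ and each $c_{i,k+1}$ is given by~\eqref{eq:cplus}. An iteration uses one gradient, two gauge calls per set, and one quadratic program with $2m$ linear constraints. The accelerated method of~\cite{LG} solves a similar program of about half the size.

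Assume there is a KKT point $x^*\in\cap_iS_i^\delta$, meaning that $-\nabla f(x^*)=\sum_in_i$ with $n_i\in N_{S_i^\delta}(x^*)$. Let $\lambda_i=\|n_i\|$ and $\rho_{i,k}=\rho_i(x_k,c_{i,k})$. We measure progress by
\[
\Phi_k:=f(x_k)-f(x^*)+\sum_i\lambda_i\rho_{i,k},\qquad V_k:=A_k\Phi_k+\tfrac12\|v_k-x^*\|^2\ .
\]
Note that $n_i^T(x_k-x^*)\le\lambda_i\dist(x_k,S_i^\delta)\le\lambda_i\rho_{i,k}$. So if $f$ is $\mu$-strongly convex with $\mu\ge0$, then
\begin{equation}\label{eq:growth}
\Phi_k\ge\tfrac\mu2\|x_k-x^*\|^2\ge0\ .
\end{equation}
The following general guarantee is proved in Appendix~\ref{pf:master}.

\begin{theorem}\label{thm:master}
Suppose $M\ge L+4\sum_i\lambda_i\beta_i$. Let $A\ge A_0$ and $\ell=\log(A/A_0)$. Then every
\[
T>4\sqrt{MA}+\big(16\beta\sqrt{V_0}\,\ell\big)^{2/3}+8\ell
\]
has $\Phi_T\le V_0/A$ and $\rho_{i,T}\le(A_0\rho_{i,0}+4\beta_iV_0/M)/A$ for all $i$.
\end{theorem}

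\begin{theorem}[Feasibility Problems]\label{thm:feas}
Let $0<\epsilon\le1/\beta\le D$. Suppose some $x^*\in\cap_iS_i^\delta$ and all the $c_{i,0}$ lie in $B(x_0,D)$. With $f=0$ and $M=A_0=1$, the method~\eqref{eq:method} has $\max_i\dist(x_T,S_i)\le\epsilon$ after
\[
T=O\big(\sqrt{\beta D^2/\epsilon}\big)
\]
iterations. If $\epsilon\le\delta$, then $x_T\in\cap_iS_i$.
\end{theorem}
\begin{proof}
Take all $\lambda_i=0$, so that $V_0\le D^2/2$. Let $u=\sqrt{\beta D^2/\epsilon}\ge\beta D\ge1$ and $A=3u^2$. Theorem~\ref{thm:master} gives $\rho_{i,T}\le(D+2\beta D^2)/A\le\epsilon$ after $O(u+(u\log3u^2)^{2/3}+\log3u^2)=O(u)$ iterations. Finally, $\rho_{i,T}\le\delta$ implies $x_T\in B(c_{i,T},1/\beta_i)\subseteq S_i$.
\end{proof}

\begin{theorem}[Optimization Problems]\label{thm:opt}
Let $\delta=0$, $\|x_0-x^*\|\le D$, $\Phi_0\le\Delta$, and $0<\epsilon\le\Delta$. With $M\ge L+4\sum_i\lambda_i\beta_i$ and $A_0=D^2/(2\Delta)$, the method~\eqref{eq:method} has $\Phi_T\le\epsilon$ after
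\begin{equation}\label{eq:rate}
T=O\left(\sqrt{\frac{MD^2}{\epsilon}}+\Big(\beta D\log\frac{2\Delta}\epsilon\Big)^{2/3}+\log\frac{2\Delta}\epsilon\right)
\end{equation}
iterations. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $m=1$ and $f(x)=g^Tx$ with $\|g\|=1$, one can take $M=4\beta$. The point of $B(c_{1,T},1/\beta)$ nearest to $x_T$ is feasible and $\epsilon$-optimal.
\item If $B(x_0,R)\subseteq\cap_iS_i$ and all $\rho_{i,0}=0$, one can take $M=L+4\beta\Delta/R$. With this choice, $(\Delta x_T+\epsilon x_0)/(\Delta+\epsilon)$ is feasible and $2\epsilon$-optimal.
\item If $f$ is $\mu$-strongly convex with $\mu>0$, restarting reaches $\Phi\le\epsilon$ in a total of $O\big(\sqrt{M/\mu}\log(2\Delta/\epsilon)+(\beta^2\Delta/\mu)^{1/3}\big)$ iterations.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $V_0\le D^2$, so~\eqref{eq:rate} follows from Theorem~\ref{thm:master} with $A=D^2/\epsilon$.

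(a) Here $L=0$ and $\lambda_1=1$. Moving to the ball raises $f$ by at most $\rho_{1,T}$, so the resulting gap is at most $\Phi_T$.

(b) Convexity gives $\Delta\ge f(x_0)-f(x^*)\ge\sum_in_i^T(x^*-x_0)\ge R\sum_i\lambda_i$, so this $M$ is valid. Theorem~\ref{thm:master} gives $\rho_{i,T}\le4\beta\epsilon/M\le R\epsilon/\Delta$. Write $x_T=s+u$ with $s\in S_i$ and $\|u\|\le R\epsilon/\Delta$. The stated point is a convex combination of $s$ and $x_0+\Delta u/\epsilon$, which both lie in $S_i$. By convexity of $f$, its gap is at most $2\Delta\epsilon/(\Delta+\epsilon)$.

(c) Phase $j=0,1,\dots$ starts from the last iterate and core points, with $\Phi\le\Delta_j:=2^{-j}\Delta$. By~\eqref{eq:growth}, it may use $D_j=\sqrt{2\Delta_j/\mu}$. By~\eqref{eq:rate}, it reaches $\Phi\le\Delta_j/2$ in $O(\sqrt{M/\mu}+(\beta D_j)^{2/3})$ iterations. The second terms form a geometric series.
\end{proof}

\noindent{\bf Linear Optimization over One Set.}
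From here on $\delta=0$. Consider minimizing $g^Tx$ over $S$, where $\|g\|=1$ and $0\in\intr S$. For warm starts we use the switching method $u_{j+1}=u_j-\eta\nu_j$. Here $\nu_j=g$ if $u_j\in S$, and otherwise $\nu_j$ is the normal returned by a call at $(0,u_j)$. Each step takes one call. Its classical guarantee~\cite{Pol} is proved in Appendix~\ref{pf:switch} for completeness.

\begin{lemma}\label{lem:switch}
If $B(w,\eta)\subseteq S$, then some $j\le\|u_0-w\|^2/\eta^2$ has $u_j\in S$ and $g^Tu_j<g^Tw+\eta$.
\end{lemma}

On a strongly convex set, the term $(\beta D)^{2/3}$ in~\eqref{eq:rate} could be of order $(\beta/\alpha)^{2/3}$. A warm start reduces it to $\sqrt{\beta/\alpha}$.

\begin{theorem}[Smooth, Strongly Convex Sets]\label{thm:sc}
Let $S$ be $\beta$-smooth and $\alpha$-strongly convex with $0\in\intr S$, and let $0<\epsilon\le1/\alpha$. Then a feasible $\epsilon$-minimizer of $g^Tx$ can be found with
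\[
O\Big(\sqrt{\frac\beta\alpha}\,\log\frac2{\alpha\epsilon}\Big)
\]
gauge calls, however close the origin is to the boundary.
\end{theorem}
\begin{proof}
Let $\kappa=\beta/\alpha$ and let $x^*$ be the minimizer. Call $x\in S$ \emph{$d$-good} if $\{z\in S\mid g^Tz\le g^Tx\}\subseteq B(x^*,d)$. The origin is $2/\alpha$-good.

From a $2d$-good point, run the switching method with $\eta=\alpha d^2/8$ for all $j\le400/(\alpha d)^2$. We claim its best feasible iterate is $d$-good. This is clear if $S\subseteq B(x^*,d)$. Otherwise let $z$ minimize $g^Tz$ over the points of $S$ at distance exactly $d$ from $x^*$. By convexity, points of $S$ farther away have value at least $g^Tz$. So every feasible point with value below $g^Tz$ is $d$-good. By~\eqref{eq:mid}, $w=(z+x^*)/2$ has $B(w,\eta)\subseteq S$. Hence $g^Tw-\eta\ge g^Tx^*$, or equivalently $g^Tw+\eta\le g^Tz$. Since $\|u_0-w\|\le5d/2$, Lemma~\ref{lem:switch} proves the claim.

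Apply this with $d=1/\alpha,1/(2\alpha),\dots$ until $d\le d_*:=\kappa^{-1/4}/\alpha$. This gives a $d_*$-good point in $O((\alpha d_*)^{-2})=O(\sqrt\kappa)$ calls.

Now let $x$ be $d_*$-good with gap at most $\Delta$. The inclusion $S\subseteq B(x^*+g/\alpha,1/\alpha)$ gives $\frac\alpha2\|x-x^*\|^2\le\Delta$. Find a core point within $1/\beta$ of $x$, and apply Theorem~\ref{thm:opt}(a) with $D=\min\{d_*,\sqrt{2\Delta/\alpha}\}$ and accuracy $\Delta/2$. This takes $O(\sqrt\kappa+(\beta d_*)^{2/3})=O(\sqrt\kappa)$ calls. The better of $x$ and the output is $d_*$-good with gap at most $\Delta/2$. Repeating this from $\Delta=2/\alpha$ completes the proof.
\end{proof}

\section{Tightness of the Convergence Rates}\label{sec:lower}

Consider deterministic methods that are given $\beta,R,D,\epsilon$ and a unit vector $g$. They must return a feasible $\epsilon$-minimizer of $g^Tx$ for every $\beta$-smooth $S$ with $B(0,R)\subseteq S\subseteq B(0,D)$. Let $\mathcal N$ be the least number of gauge calls with which this can be done in every dimension.

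\begin{theorem}\label{thm:complexity}
Let $R$, $1/\beta$, and $\epsilon$ lie in $(0,D/16]$. Put
\[
Q=\frac{D^2}{R\epsilon},\qquad W=\min\Big\{\frac D\epsilon,\ \frac Q{(\beta D)^{1/3}}\Big\}\ .
\]
Then
\[
\mathcal N=\begin{cases}
\Theta(Q^2)&\text{if }Q^3\le\beta D\\[1mm]
\Theta\Big(\sqrt{\beta D^2/\epsilon}+(\beta D\log2W)^{2/3}\Big)&\text{if }Q^3>\beta D\ .
\end{cases}
\]
\end{theorem}

Smoothness is therefore of no use until $Q^3$ exceeds $\beta D$. After that, the inner radius affects only a logarithm, and the $2/3$ term dominates when $\epsilon\ge D/(\beta D)^{1/3}$. In that range the usual analogy between smooth sets and smooth functions fails.

The next theorem shows that in the setting of Theorem~\ref{thm:feas}, projections are no more powerful than gauge calls in the worst case.

\begin{theorem}\label{thm:proj}
Let $0<\epsilon\le1/\beta\le D/2$. Consider pairs of $\beta$-smooth sets that meet in $B(0,D)$, each given with a core point in $B(0,D)$. Suppose a deterministic method always returns a point within distance $\epsilon$ of both sets, in every dimension, using at most $T$ gauge calls and projections onto either set. Then $T+2\ge\sqrt{\beta D^2/(12\epsilon)}$.
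\end{theorem}

We prove both lower bounds for a stronger oracle. A \emph{line call} takes the line through any two points. It returns the intersection of that line with $S$ and the unit normals at the endpoints of this intersection. A gauge call is a special case. If $S=K+B(0,r)$ with $K$ closed and convex, the answer is determined by the projections $z$ onto $K$ of the points $p$ on the line. Indeed, $p\in S$ exactly when $\|p-z\|\le r$, and the normal at an endpoint is $(p-z)/r$. Below, $r=1/\beta$, the vectors $g_0,\dots,g_N$ are orthonormal, and $z^{(i)}:=g_i^Tz$.

\subsection{Proof of Theorem~\ref{thm:complexity}}

All the lower bounds come from one family of sets.

\begin{lemma}\label{lem:hard}
Let $D/4\ge\Delta_1>\dots>\Delta_{N+1}>\epsilon$ and $h_i=\Delta_i-\Delta_{i+1}$. Then $\mathcal N\ge N$ whenever
\begin{equation}\label{eq:budget}
\sum_{i=1}^N\Delta_i^2\le\frac{\epsilon^2Q^2}{512}\qquad\text{and}\qquad\sum_{i=1}^N\Delta_i^2\min\Big\{\frac r{h_i},\frac{r^2}{h_i^2}\Big\}\le\frac{D^2}8\ .
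\end{equation}
\end{lemma}
\begin{proof}
Set $g_0=-g$, so that the task is to maximize $x^{(0)}$. Let $t_i=D/2-\Delta_i\ge D/4$, and define $\theta_i>0$ by
\[
\theta_i^2=\max\big\{64R^2/D^2,\ \min\{r/h_i,r^2/h_i^2\}\big\}\ .
\]
Then $\theta_i\sqrt{1+\theta_i^2}\ge r/h_i$, and~\eqref{eq:budget} gives $\sum_i\theta_i^2\Delta_i^2\le D^2/4$. For $1\le k\le N$, let
\[
K_k=\big\{z\mid\|z\|\le3D/4,\ \ \theta_i(z^{(0)}-t_i)\le z^{(i)}\text{ for }1\le i\le k\big\}\ .
\]
The set $S=K_N+B(0,r)$ is $\beta$-smooth and lies in $B(0,D)$. It contains $B(0,R)$, because $R\theta_i+R\le\theta_iD/4\le\theta_it_i$. The point $\frac D2g_0+\sum_i\theta_i\Delta_ig_i$ has squared norm at most $D^2/2$ and lies in $K_N$. So the optimal value is at least $D/2+r$.

\smallskip
\emph{Claim.} Suppose $p\in K_k+B(0,r)$ is orthogonal to $g_k,\dots,g_N$. Then its projection $z$ onto $K_k$ has $z^{(0)}\le t_{k+1}$ and lies in $K_N$.

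The origin is strictly feasible for $K_k$. So the KKT conditions give $\omega,\lambda_i\ge0$ with
\[
p-z=\omega z+u,\qquad u=\sum_{i=1}^k\lambda_i(\theta_ig_0-g_i)\ .
\]
Complementary slackness gives $u^Tz=\sum_i\lambda_i\theta_it_i\ge0$. Hence
\[
\lambda_k\sqrt{1+\theta_k^2}\le\|u\|\le\|p-z\|\le r\ .
\]
The components of the KKT equation along $g_k,\dots,g_N$ give $z^{(k)}=\lambda_k/(1+\omega)$ and $z^{(j)}=0$ for $j>k$. The $k$th constraint now gives $z^{(0)}\le t_k+\lambda_k/\theta_k\le t_k+h_k=t_{k+1}$. So every constraint $j>k$ holds at $z$, which proves the claim.

\smallskip
Since $K_N\subseteq K_k$, the claim shows that $S$ and $K_k+B(0,r)$ give the same answer on every line contained in $\{g_k,\dots,g_N\}^\perp$. Run any method making $N-1$ line calls in dimension $3N$. At call $k$, choose $g_k$ orthogonal to $g_0,\dots,g_{k-1}$ and to all points queried so far, and answer for $K_k+B(0,r)$. At the end, choose $g_N$ in the same way and also orthogonal to the output $x$. All answers are then correct for $S$. If $x\in S$, the claim with $k=N$ gives $x^{(0)}\le t_{N+1}+r$. Its gap is then at least $\Delta_{N+1}>\epsilon$.
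\end{proof}

\noindent{\bf Lower Bounds.}
No single output is correct for both $B(0,D/16)$ and $B(0,D)$, so $\mathcal N\ge1$. Rounding $N$ down therefore costs at most a factor of two below.

First let $\Delta_i$ decrease from $4\epsilon$ to $2\epsilon$ in equal steps. The two sums in~\eqref{eq:budget} are at most $16N\epsilon^2$ and $\min\{8r\epsilon N^2,4r^2N^3\}$. So Lemma~\ref{lem:hard} gives
\begin{equation}\label{eq:arith}
\mathcal N=\Omega\Big(\min\Big\{Q^2,\ \max\big\{\sqrt{\beta D^2/\epsilon},\ (\beta D)^{2/3}\big\}\Big\}\Big)\ .
\end{equation}
If $Q^3\le\beta D$, the minimum is $Q^2$, as required. Suppose $Q^3>\beta D$. Then $Q^2>(\beta D)^{2/3}$ and $Q^4>\beta DQ\ge\beta D^2/\epsilon$, so the minimum equals the inner maximum.

It remains to obtain the logarithm. By~\eqref{eq:arith}, we may assume $W$ exceeds a large absolute constant. Put $\ell=\frac12\log W$ and $N=\lfloor(\beta D\ell)^{2/3}/4\rfloor$. If $N<\ell$, then $(\beta D\ell)^{2/3}=O(\ell)=O(\sqrt{D/\epsilon})$, and~\eqref{eq:arith} again suffices. Otherwise take
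\[
\Delta_i=2\epsilon\exp\big(\ell(N+1-i)/N\big)\ .
\]
Then $\Delta_1=2\epsilon\sqrt W\le\epsilon W/4\le D/4$ and $h_i\ge\Delta_i\ell/(2N)$. The second sum in~\eqref{eq:budget} is at most $4r^2N^3/\ell^2\le D^2/16$. Since $(\beta D)^{2/3}\le Q^2/W^2$, the first is at most
\[
4N\epsilon^2W\le\epsilon^2Q^2\ell^{2/3}/W\le\epsilon^2Q^2/512\ .
\]
So $\mathcal N\ge N=\Omega((\beta D\log2W)^{2/3})$.

\smallskip
\noindent{\bf Upper Bounds.}
For $\Delta\le D$, put $\eta=R\Delta/(2D)$ and $w=(1-\eta/R)x^*$. Then $B(w,\eta)\subseteq S$ and $g^Tw+\eta\le g^Tx^*+\Delta$. By Lemma~\ref{lem:switch}, the switching method started at the origin finds a feasible $\Delta$-minimizer in at most $4(\epsilon Q/\Delta)^2+1$ calls. Taking $\Delta=\epsilon$ settles the first case.

In the second case $W>1$, and we take $\Delta=\epsilon W$. If $W=D/\epsilon$, the origin is already a $\Delta$-minimizer. Otherwise the switching method finds one in at most $4(\beta D)^{2/3}+1$ calls. Two more calls give a core point within $r$ of it. Now apply Theorem~\ref{thm:opt}(a) with distance bound $2D$. The last term of~\eqref{eq:rate} is at most $\log(2D/\epsilon)=O(\sqrt{\beta D^2/\epsilon})$.\qed

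\subsection{Proof of Theorem~\ref{thm:proj}}

Let $N=T+2$ and $a=D/\sqrt N$. Define $S_i=U_i+B(0,r)$ using the affine subspaces
\begin{align*}
U_1&=\{z\mid z^{(0)}=r,\ z^{(1)}=a,\ z^{(j)}=z^{(j+1)}\text{ for even }2\le j<N\}\ ,\\
U_2&=\{z\mid z^{(0)}=-r,\ z^{(j)}=z^{(j+1)}\text{ for odd }1\le j<N\}\ .
\end{align*}
Both sets are $\beta$-smooth and contain $a\sum_{j=1}^Ng_j$, which has norm $D$. Fix $g_0$ and $g_1$, and supply the core points $rg_0+ag_1$ and $-rg_0$. These lie in $B(0,D)$.

If $p$ is orthogonal to $g_{k+1},\dots,g_N$, its projections onto $U_1$ and $U_2$ are determined by $p$ and $g_0,\dots,g_{k+1}$. These projections determine the answers to line calls and to projections onto $S_1$ and $S_2$. So at call $k$, we choose $g_{k+1}$ orthogonal to all earlier $g_j$ and all points queried so far, and then answer. Finally we choose $g_N$ in the same way and also orthogonal to the output $x$. Dimension $3N$ suffices for this.

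Since $x^{(N)}=0$, the $N$ numbers $a-x^{(1)}$ and $x^{(j)}-x^{(j+1)}$, $1\le j<N$, sum to $a$. Hence
\[
\sum_{i=1}^2\dist(x,U_i)^2=2r^2+2(x^{(0)})^2+(a-x^{(1)})^2+\frac12\sum_{j=1}^{N-1}(x^{(j)}-x^{(j+1)})^2\ge2r^2+\frac{D^2}{2N^2}\ .
\]
If $x$ is within $\epsilon$ of both sets, the left side is at most $2(r+\epsilon)^2\le2r^2+6r\epsilon$. Thus $N^2\ge\beta D^2/(12\epsilon)$.\qed

\section{Conclusion}

The eccentricity factor in accelerated gauge methods comes from keeping the centers fixed. With moving centers, linesearches and normal vectors match projections for feasibility over smooth sets. For linear optimization they attain the rate known for smooth functions, plus a term of order $(\beta D\log2W)^{2/3}$ that no deterministic method using these oracles can avoid in high dimension.

Our method needs exact gauge calls and upper bounds on the $\beta_i$ and the multipliers, and we have not tested it numerically. A backtracking version and an analysis of inexact linesearches would be useful next steps. We have not proved a lower bound matching Theorem~\ref{thm:sc}, nor lower bounds for randomized methods.

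\appendix
\section{Deferred Convergence Proofs}

\subsection{Proof of Theorem~\ref{thm:master}}\label{pf:master}

By induction and Theorem~\ref{thm:moving}, every $c_{i,k}$ is a core point. Also $x^*\in X_k$, so the method is well defined. Let $s_k=\|v_{k+1}-v_k\|$. The stepsize rule gives $MA_{k+1}\tau_k^2\le\frac87\cdot\frac14\le\frac12$.

\smallskip
\noindent{\bf Decrease of the Potential.}
Let $l(z)=f(y_k)+\nabla f(y_k)^T(z-y_k)$, so that $l\le f$. Smoothness of $f$ and optimality of $v_{k+1}$ give
\begin{align*}
f(x_{k+1})&\le(1-\tau_k)f(x_k)+\tau_kl(v_{k+1})+\tfrac L2\tau_k^2s_k^2\ ,\\
\tau_kA_{k+1}l(v_{k+1})&\le\tau_kA_{k+1}f(x^*)+\tfrac12\big(\|v_k-x^*\|^2-\|v_{k+1}-x^*\|^2-s_k^2\big)\ .
\end{align*}
Since $(1-\tau_k)A_{k+1}=A_k$, Theorem~\ref{thm:moving} gives
\begin{equation}\label{eq:rho}
A_{k+1}\rho_{i,k+1}\le A_k\rho_{i,k}+2\beta_iA_{k+1}\tau_k^2s_k^2\ .
\end{equation}
Adding these inequalities with weights $A_{k+1}$, $1$, and $\lambda_i$ yields
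\[
V_{k+1}\le V_k-\tfrac12(1-MA_{k+1}\tau_k^2)s_k^2\le V_k-\tfrac14s_k^2\ .
\]
By~\eqref{eq:growth}, $V_k\ge0$. Hence $A_T\Phi_T\le V_0$ and $\sum_ks_k^2\le4V_0$. Summing~\eqref{eq:rho} then gives $A_T\rho_{i,T}\le A_0\rho_{i,0}+4\beta_iV_0/M$. It remains to show that $A_T>A$.

\smallskip
\noindent{\bf Growth of $A_k$.}
Suppose $A_T\le A$. Then $\sum_{k<T}\tau_k\le\log(A_T/A_0)\le\ell$. We sort the iterations $k<T$ by which term attains the minimum defining $\tau_k$.
\begin{enumerate}[label=(\roman*)]
\item At most $8\ell$ iterations have $\tau_k=1/8$.
\item If $\tau_k=1/(2\sqrt{MA_k})$, then $\sqrt{A_{k+1}}\ge(1+\tau_k/2)\sqrt{A_k}=\sqrt{A_k}+1/(4\sqrt M)$. There are at most $4\sqrt{MA}$ such iterations.
\item Let $J$ be the set of remaining iterations. For $k\in J$, some $\gamma=\gamma_{S_i,c_{i,k}}(v_k)$ equals $1/(4\tau_k)\ge2$. Lemma~\ref{lem:basic}(b) gives $s_k\ge(\gamma-1)/\beta\ge1/(8\beta\tau_k)$. So $\sum_{k\in J}\tau_k^{-2}\le256\beta^2V_0$, and H\"older's inequality gives
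\[
|J|\le\Big(\sum_{k\in J}\tau_k\Big)^{2/3}\Big(\sum_{k\in J}\tau_k^{-2}\Big)^{1/3}\le\big(16\beta\sqrt{V_0}\,\ell\big)^{2/3}\ .
\]
\end{enumerate}
Together these counts contradict the assumption on $T$.\qed

\subsection{Proof of Lemma~\ref{lem:switch}}\label{pf:switch}

Suppose the conclusion fails at index $j$. We claim $\nu_j^T(u_j-w)\ge\eta$. If $u_j\in S$, this is the failure itself. Otherwise $\nu_j$ separates $u_j$ from $S$, and $S$ contains $w+\eta\nu_j$. In both cases
\[
\|u_{j+1}-w\|^2\le\|u_j-w\|^2-\eta^2\ .
\]
This cannot hold for every $0\le j\le\|u_0-w\|^2/\eta^2$.\qed

\end{document}
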